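\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title[Smallest convexity assumptions in robust quadratic optimization]{On the smallest convexity assumptions for a class of robust nonconvex quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the robust problem
\begin{equation*}
\begin{split}
\min&~\frac12x^\top Ax+a^\top x\\
\text{s.t.}&~\frac12x^\top\Big(B_0+\sum_{i=1}^k\mu_iB_i\Big)x+(b_0+\delta b_1)^\top x\le\beta,~\forall~(\mu,\delta)\in[-1,1]^{k+1}.
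\end{split}
\end{equation*}
Under the Slater condition, its solutions satisfy a global multiplier rule with a single scenario, provided a suitable image of the homogenized data is convex. We determine how small this image can be. If it is formed with a fixed semialgebraic cone and a fixed semialgebraic cone-sublinear map, it needs $k+2$ coordinates. If it is formed by maximizing over groups of scenarios, it needs $2^k$ groups, and $2^k$ convex groups work exactly when they are the edges of the cube parallel to one axis. A two-sided constraint needs $2^k$ groups on each side. All these bounds are attained, for $k=1$ by the sets of Flores-Baz\'an, Garc\'ia and P\'erez. At nondegenerate solutions, their one-sided assumption is also necessary. We also give the counterexample they sought to a theorem of Jeyakumar and Li.
\end{abstract}

\section{Introduction and basic notation}\label{sec1}

When the data of a quadratic constraint are only known to lie in intervals, the robust approach imposes the constraint for all their possible values. Let $k\ge1$, $d\doteq k+1$ and $U\doteq[-1,1]^d$. This paper deals with the problem
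\begin{equation}\label{P1}
\min\{f(x):~g(x,u)\le\beta,~\forall~u\in U\}
\end{equation}
and with its two-sided version
\begin{equation}\label{P2}
\min\{f(x):~\alpha\le g(x,u)\le\beta,~\forall~u\in U\},
\end{equation}
where $x\in\R^n$, all matrices are real symmetric, and
$$
f(x)\doteq\frac12x^\top Ax+a^\top x,\quad
g(x,u)\doteq\frac12x^\top\Big(B_0+\sum_{i=1}^ku_iB_i\Big)x+(b_0+u_db_1)^\top x.
$$
Other intervals of positive length reduce to $[-1,1]$ by an affine change of parameters. The points of $U$ are the \emph{scenarios}, and its $2^d$ vertices are the \emph{corners}. The \emph{Slater condition} asks for a point at which all the constraints hold strictly.

A \emph{certificate} for a feasible point $\overline x$ of \eqref{P1} is a pair $(\lambda,u)\in\R_+\times U$ such that
\begin{equation}\label{kkt}
\begin{gathered}
\nabla f(\overline x)+\lambda\nabla_xg(\overline x,u)=0,\qquad\lambda(g(\overline x,u)-\beta)=0,\\
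A+\lambda\Big(B_0+\sum_{i=1}^ku_iB_i\Big)\succeq0.
\end{gathered}
\end{equation}
A point with a certificate is optimal. The converse needs an assumption, which is usually placed on the homogenized data. Put $\gamma\doteq-f(\overline x)$ and, for $y=(x,t)\in\R^{n+1}$,
\begin{align*}
Q_0(y)&\doteq\tfrac12x^\top Ax+ta^\top x+\gamma t^2,&Q_i(y)&\doteq\tfrac12x^\top B_ix\quad(1\le i\le k),\\
Q_d(y)&\doteq tb_1^\top x,&Q_{d+1}(y)&\doteq\tfrac12x^\top B_0x+tb_0^\top x-\beta t^2.
\end{align*}
Set $Q\doteq(Q_0,\dots,Q_{d+1})$ and $\cR\doteq Q(\R^{n+1})$. For $\theta=(\theta_0,\dots,\theta_{d+1})\in\R^{d+2}$ we write
$$
\theta[u]\doteq\theta_{d+1}+\sum_{i=1}^du_i\theta_i,\qquad\text{so that}\quad Q(x,1)[u]=g(x,u)-\beta.
$$
Then \eqref{kkt} is equivalent to
\begin{equation}\label{cert}
Q_0(y)+\lambda Q(y)[u]\ge0\quad\forall~y\in\R^{n+1}.
\end{equation}

Let $k=1$ and assume the Slater condition. Theorem 5.1 of Jeyakumar and Li \cite{JL}, which we take as it is reproduced in \cite[Section 4]{FGP}, asserts that an optimal solution has a certificate if
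\begin{equation}\label{JLset}
\big\{\big(Q_0(y),\,Q(y)[(-1,-1)],\,Q(y)[(1,1)]\big):~y\in\R^{n+1}\big\}
\end{equation}
is convex, or if its sum with $\inte\R^3_+$ is. Flores-Baz\'an, Garc\'ia and P\'erez \cite{FGP} found a gap in the proof and left open whether the statement is false. They obtained the same conclusion \cite[Theorem 6]{FGP} from the convexity of
$$
\Omega_W^\beta\doteq\Big\{\Big(\theta_0,\,\max_{|\mu|\le1}\theta[(\mu,-1)],\,\max_{|\mu|\le1}\theta[(\mu,1)]\Big):~\theta\in\cR\Big\}+\inte\R^3_+.
$$
This set is convex whenever the set $\Omega_\mu^\beta\subseteq\R^5$, which has one coordinate for the objective and one for each corner, is convex. For \eqref{P2} they used a set $\Omega_W\subseteq\R^5$ with two maxima for each side \cite[Theorem 5]{FGP}.

Our purpose is to decide whether smaller sets could serve. We call \emph{test of dimension $N$} a pair $(\Phi,C)$, chosen independently of the data, where $C\subseteq\R^N$ is a closed convex cone, $\Phi:\R^{d+2}\to\R^N$ is positively homogeneous, and $\ell^\top\Phi$ is convex for every $\ell$ in the dual cone $C^*$. The last requirement makes $\Phi(S)+C$ and $\Phi(S)+\ri C$ convex whenever $S$ is convex; here $\ri$ is the relative interior. The test is \emph{valid} if, for all $n$ and all data satisfying the Slater condition, every optimal solution of \eqref{P1} for which
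$$
\Omega\doteq\Phi(\cR)+\ri C
$$
is convex has a certificate. The test is \emph{semialgebraic} if $C$ and the graph of $\Phi$ are semialgebraic sets. The \emph{group test} associated with nonempty compact convex sets $U_1,\dots,U_M\subseteq U$ is
$$
\Phi(\theta)=\Big(\theta_0,\,\max_{u\in U_1}\theta[u],\dots,\max_{u\in U_M}\theta[u]\Big),\qquad C=\R^{M+1}_+.
$$
The sets $\Omega_W^\beta$ and $\Omega_\mu^\beta$ come from group tests, and \eqref{JLset} comes from a linear $\Phi$ with $C=\{0\}$. Assumptions placed on the inhomogeneous functions, as in \cite{FP}, are outside this framework.

We prove that the least dimension of a valid semialgebraic test is $k+2$ (Theorem \ref{thdim}). Since $Q$ has $k+3$ components, this means that the theorem of Dines \cite{Dines} saves one dimension and that no such test saves two. We then show that the least number of groups is $2^k$, even if groups may overlap, and find all valid tests with that many groups (Theorem \ref{thgroups}). Problem \eqref{P2} needs $2^k$ groups on each side (Theorem \ref{thtwo}). At nondegenerate solutions of \eqref{P1}, the convexity required by a group test is necessary for a certificate (Theorem \ref{thnec}). Finally, Example \ref{exJL} disproves the statement of \cite{JL} for every $n\ge2$.

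Two earlier results are close to ours. Blekherman, Dey and Sun \cite[Section 4]{BDS} exhibit a quadratic map whose image is the boundary of a Lorentz cone, so that every noninjective linear map sends it onto a convex set. This is the phenomenon behind our bound for linear $\Phi$. For nonlinear $\Phi$ we build a different image, adapted to the test. Hoang and Nguyen \cite[Theorem 2]{HN} show that the image of three quadratic forms plus $\R^3_+$ is convex exactly when it is the whole space or some nontrivial nonnegative combination of the forms is positive semidefinite. Theorem \ref{thnec} is a counterpart for any number of corners, at the price of nondegeneracy.

The paper is organized as follows. Section \ref{sec2} constructs the quadratic images on which the lower bounds rest. Section \ref{sec3} contains the main results, and Section \ref{sec4} returns to the setting of \cite{FGP,JL}.

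\section{A preliminary result: a half-space with a thin ridge}\label{sec2}

Fix $u^*\in U$ and $\kappa>d+3$. Put $m\doteq(\kappa,u^*,1)\in\R^{d+2}$, so that $m^\top\theta=\kappa\theta_0+\theta[u^*]$, and
\begin{gather*}
\cH\doteq\{\theta:m^\top\theta>0\},\qquad\Pi\doteq\{\theta:m^\top\theta=0\},\\
F\doteq\{\theta:~\theta_0\le0,~\theta[u]\le0~\forall~u\in U\}.
\end{gather*}
The closed cone $F$ does not meet $\cH$. An affine function that is nonpositive on $U$ and vanishes at an interior point is zero, so
\begin{equation}\label{FPi}
u^*\in\inte U\quad\Longrightarrow\quad F\cap\Pi=\{0\}.
\end{equation}
A pair $(\zeta,r)\in\R^d\times\R^d$ is \emph{admissible} if $\|\zeta\|=1$, $\|r\|_1\le1$ and $r_d=0$. Let $\widehat\zeta$ and $\widehat r$ be the points of $\Pi$ whose first $d+1$ coordinates are $(0,\zeta)$ and $(-1,r)$. They are linearly independent, and we set
$$
E^+\doteq\{c\,\widehat\zeta+c'\,\widehat r:~c\in\R,~c'\ge0\}\setminus\{0\}.
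$$
By an open cone we mean an open set that is invariant under multiplication by positive numbers.

\begin{lemma}\label{ridge}
Let $(\zeta,r)$ be admissible, and let $V$ be an open cone with $E^+\subseteq V$ and $V\cap F=\emptyset$. There are an instance of \eqref{P1}, with $n=k+3$ and $f(x)=-\|x\|^2$, and a feasible point $\overline x$ such that:
\begin{itemize}
\item[$(a)$] every $g(\cdot,u)$ is strictly convex, and the Slater condition holds;
\item[$(b)$] every $\theta\in\cH$ equals $Q(x,t)$ with $t$ as large as we wish;
\item[$(c)$] $\cH\subseteq\cR\subseteq\cH\cup V\cup\{0\}$;
\item[$(d)$] $\overline x$ is the unique optimal solution, and it has no certificate.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x=(\xi,s,z)\in\R\times\R\times\R^d$, and put $\overline x\doteq(1,0,0)$ and $\overline y\doteq(\overline x,1)$. For $\eta\in\,]0,1]$, to be fixed below, define
\begin{gather*}
Q_0\doteq t^2-\|x\|^2,\qquad Q_i\doteq\xi z_i+r_i\|z\|^2\quad(1\le i\le k),\qquad Q_d\doteq tz_d,\\
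G\doteq(\xi-t)^2+s^2+\|z\|^2-(1+\eta)(\zeta^\top z)^2,\\
Q_{d+1}\doteq G-\kappa Q_0-\sum_{i=1}^du_i^*Q_i.
\end{gather*}
These forms have the shape required in Section \ref{sec1}, and so they determine the data. We have $m^\top Q=G$ and $Q(\overline y)=0$. In particular, $\overline x$ is feasible.

\smallskip\noindent\textbf{Step 1: The constraints.} For $u\in U$,
$$
Q(y)[u]=G(y)+\kappa(\|x\|^2-t^2)+\sum_{i=1}^d(u_i-u_i^*)Q_i(y).
$$
At $t=0$ we have $G\ge-\|x\|^2$, $Q_d=0$ and $2\sum_{i=1}^k|Q_i|\le(\sqrt d+2)\|x\|^2$. Hence $Q(x,0)[u]\ge(\kappa-3-\sqrt d)\|x\|^2$, which gives strict convexity. Moreover, $Q(0,1)[u]=1-\kappa<0$. This proves $(a)$.

\smallskip\noindent\textbf{Step 2: The half-space.} For $\varepsilon>0$, substitute $t=1/\varepsilon$, $\xi=t+\varepsilon\sigma$ and $z=\varepsilon w$. Then
$$
(Q_0,Q_1,\dots,Q_d,G)=(-2\sigma-s^2,\,w,\,s^2)+\varepsilon^2T(\sigma,w),
$$
where $T$ is a polynomial map. Let $\theta\in\cH$. For $\varepsilon=0$, the right-hand side takes the value $(\theta_0,\dots,\theta_d,m^\top\theta)$ at a point $(\sigma,w,s)$ with $s>0$, and its Jacobian there is invertible. By the implicit function theorem, it takes the same value for every small $\varepsilon>0$. This proves $(b)$.

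\smallskip\noindent\textbf{Step 3: The ridge.} We claim that, for $\eta$ small enough,
\begin{equation}\label{thin}
G(y)\le0,\quad y\notin\R\overline y\quad\Longrightarrow\quad Q(y)\in V.
\end{equation}
Put $\omega\doteq\zeta^\top z$. The inequality $G(y)\le0$ reads
$$
(\xi-t)^2+s^2+\|z-\omega\zeta\|^2\le\eta\,\omega^2.
$$
If $\omega=0$, then $y\in\R\overline y$; so $\omega\ne0$. Notice that $|G(y)|\le\eta\omega^2$ and
$$
Q_0=-2t(\xi-t)-(\xi-t)^2-s^2-\|z\|^2,\qquad Q_i=tz_i+(\xi-t)z_i+r_i\|z\|^2
$$
for $1\le i\le k$, while $Q_d=tz_d$ and $r_d=0$. Therefore
$$
\big\|Q(y)-t\omega\,\widehat\zeta-\omega^2\,\widehat r\big\|\le c_0\sqrt\eta\,(|t\omega|+\omega^2),
$$
with $c_0$ independent of $y$ and $\eta$. Thus $Q(y)/(|t\omega|+\omega^2)$ lies within distance $c_0\sqrt\eta$ of the compact subset $\{c\,\widehat\zeta+c'\,\widehat r:c'\ge0,~|c|+c'=1\}$ of $V$. Since $V$ is an open cone, \eqref{thin} holds for small $\eta$. Fix such an $\eta$. Now $(c)$ follows from $(b)$ and \eqref{thin}.

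\smallskip\noindent\textbf{Step 4: Optimality without a certificate.} If $x$ is feasible and $f(x)\le f(\overline x)$, then $Q(x,1)\in F$. Hence $G(x,1)\le0$ and $Q(x,1)\notin V$, and \eqref{thin} gives $x=\overline x$.

Suppose that \eqref{cert} holds. The nonzero linear function $\theta\mapsto\theta_0+\lambda\theta[u]$ is then nonnegative on $\cH$, so it is a positive multiple of $m^\top\theta$. This forces $G\ge0$. But $G=-\eta$ at $z=\zeta$, $\xi=s=t=0$.
\end{proof}

\begin{corollary}\label{cut}
Let $(\zeta,r)$ be admissible, and let $\mathcal K$ be a nonempty finite family of compact subsets of $U$ containing $u^*$. Assume that each $K\in\mathcal K$ has points $u^+,u^-$ with
\begin{equation}\label{split}
\zeta^\top(u^+-u^*)>0>\zeta^\top(u^--u^*),\qquad r^\top(u^\pm-u^*)>0.
\end{equation}
Then there is an instance as in Lemma \ref{ridge} such that
$$
\kappa\theta_0+\max_{u\in K}\theta[u]\ge0\quad\forall~\theta\in\cR,~\forall~K\in\mathcal K.
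$$
\end{corollary}

\begin{proof}
Let $V$ be the open cone on which all these functions of $\theta$ are positive. It misses $F$, and it contains $\cH$ because $u^*\in K$. For $\theta=c\,\widehat\zeta+c'\,\widehat r\in E^+$ we have
$$
\kappa\theta_0+\theta[u]=(c\zeta+c'r)^\top(u-u^*),
$$
which is positive at $u^+$ or at $u^-$. Thus $E^+\subseteq V$, and Lemma \ref{ridge} gives $\cR\subseteq V\cup\{0\}$.
\end{proof}

\section{The main results}\label{sec3}

We begin with the tests that attain our bounds. We use Yuan's lemma \cite{Yuan}, a consequence of the theorem of Dines: if the maximum of two quadratic forms is everywhere nonnegative, then some convex combination of them is everywhere nonnegative. The next proof is the double separation argument of \cite{FGP}.

\begin{proposition}\label{valid}
The following tests are valid:
\begin{itemize}
\item[$(a)$] every group test whose groups cover the corners and are points or segments parallel to one common line;
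\item[$(b)$] the test of dimension $k+2$ given by
\begin{gather*}
\Phi(\theta)=(\theta_0,\,\theta_{d+1}+|\theta_1|,\,\theta_2,\dots,\theta_d),\\
C=\{(w_0,\dots,w_d):~w_0\ge0,~w_1\ge|w_2|+\dots+|w_d|\}.
\end{gather*}
\end{itemize}
\end{proposition}

\begin{proof}
Let $\overline x$ be optimal, and assume the Slater condition and the convexity of $\Omega$. The set of $y$ with $Q_0(y)<0$ and $\max_{u\in U}Q(y)[u]<0$ is open and invariant under multiplication by nonzero scalars. It has no point with $t=1$, so it is empty. In both cases this gives $0\notin\Omega$. By separation, there is $\ell\in C^*\setminus\{0\}$ with $\ell^\top\Phi\ge0$ on $\cR$. We can write
$$
\ell^\top\Phi(\theta)=\ell_0\theta_0+\lambda\max\{\theta[u^-],\theta[u^+]\},\qquad(\ell_0,\lambda)\in\R^2_+\setminus\{0\},\quad u^\pm\in U.
$$
In case $(a)$, take $\lambda=\sum_{j\ge1}\ell_j$ and the segment $[u^-,u^+]=\lambda^{-1}\sum_{j\ge1}\ell_jU_j$. In case $(b)$, take $\lambda=\ell_1$ and $u^\pm=(\pm1,\ell_2/\lambda,\dots,\ell_d/\lambda)$. If $\lambda=0$, any $u^\pm$ will do. The Slater condition gives $\ell_0>0$. Yuan's lemma, applied to the forms $\ell_0Q_0+\lambda Q[u^\pm]$, now yields \eqref{cert}.
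\end{proof}

We need the following facts on semialgebraic sets; see \cite[Chapter 4, \S1]{vdD}. Dimension does not increase under semialgebraic maps, and it is unchanged by taking the closure. A semialgebraic subset of $\R^p$ of dimension less than $p$ is nowhere dense. If $Z\subseteq\R^p\times\R^p$ is semialgebraic, the points $\nu$ whose fibre $Z_\nu\doteq\{\theta:(\theta,\nu)\in Z\}$ has dimension at least $q\geq0$ form a semialgebraic set, which is empty or has dimension at most $\dim Z-q$.

We also use Moreau's theorem \cite{Moreau}. If $P$ is a closed convex cone with polar $P^\circ$, every vector is uniquely a sum $\theta+\nu$ with $\theta\in P$, $\nu\in P^\circ$ and $\theta^\top\nu=0$.

\begin{theorem}\label{thdim} $($The least dimension$)$
\begin{itemize}
\item[$(a)$] The least dimension of a valid semialgebraic test is $k+2$.
\item[$(b)$] The least dimension of a valid test with $\Phi$ linear is $k+3$.
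\end{itemize}
Every smaller test of either kind already fails on an instance with $n=k+3$, $f(x)=-\|x\|^2$ and strictly convex constraints.
\end{theorem}

\begin{proof}
The value in $(a)$ is attained by Proposition \ref{valid}$(b)$. The value in $(b)$ is attained by the identity map with $C=\{0\}$, because the convexity of $\cR$ implies that of $\Omega$ for every test.

Let $\Phi$ be linear with $N\le d+1$, and take $p\ne0$ in its kernel. Choose $u^*\in\inte U$ and $\kappa>d+3$ with $m^\top p\ne0$. By \eqref{FPi}, Lemma \ref{ridge} applies with any admissible pair and $V=\R^{d+2}\setminus F$. Since $\cH+\R p=\R^{d+2}$, the set $\Phi(\cR)=\Phi(\R^{d+2})$ is a subspace. So $\Omega$ is convex and the test is not valid. This proves $(b)$.

Now let $(\Phi,C)$ be semialgebraic with $N\le d$. We shall place the ridge where $\Phi$ does not detect it.

\smallskip\noindent\textbf{Step 1: The choice of the half-space.} For each unit vector $\ell\in C^*$, consider the closed convex cone $P_\ell\doteq\{\theta:\ell^\top\Phi(\theta)\le0\}$. Let $Z^0$ be the set of pairs $(\theta,\nu)$ such that, for some such $\ell$,
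$$
\theta\in P_\ell,\qquad\nu\in P_\ell^\circ,\qquad\theta^\top\nu=0,
$$
and let $Z$ be its closure. By Moreau's theorem, $(\theta,\nu)$ is a function of $\ell$ and $\theta+\nu$, and this function is semialgebraic by the Tarski--Seidenberg theorem. Hence
$$
\dim Z\le(N-1)+(d+2)\le2d+1.
$$
Consequently, the vectors $\nu$ with $\dim Z_\nu\ge d$ form a nowhere dense subset of $\R^{d+2}$. Observe that $Z$ is invariant under separate positive scalings of $\theta$ and $\nu$, and that $Z_\nu\subseteq\nu^\perp$.

If $\ell\in C^\perp$, then $\pm\ell\in C^*$, so $\ell^\top\Phi$ is linear. These linear functions form a space $L$ of dimension at most $N<d+2$, which we identify with a subspace of $\R^{d+2}$.

The positive multiples of the vectors $(\kappa,u^*,1)$, with $\kappa>d+3$ and $u^*\in\inte U$, fill an open set. We can therefore fix $m=(\kappa,u^*,1)$ of this kind with
\begin{equation}\label{generic}
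\dim Z_m\le d-1,\qquad m\notin L.
\end{equation}

\smallskip\noindent\textbf{Step 2: The choice of the ridge.} Use $(\theta_0,\dots,\theta_d)$ as coordinates on $\Pi$, with unit vectors $e_0,\dots,e_d$. The set $Y\doteq Z_m\cup(-Z_m)\cup\{0\}$ is a union of lines or $\{0\}$, and $\dim Y\le d-1$, whereas $\dim\Pi=d+1$. Choose $p\in\Pi\setminus Y$ close to $-e_0$. As $\dim(Y+\R p)\le d$, we can then choose $p'\in\Pi\setminus(Y+\R p)$ close to $e_d$. The plane $E$ spanned by $p$ and $p'$ meets $Y$ only at $0$.

If the approximations are close enough, $E$ contains a point near $-e_0$ with $\theta_0=-1$ and $\theta_d=0$, and a nonzero point with $\theta_0=0$. After normalizing the latter, these points are $\widehat r$ and $\widehat\zeta$ for an admissible pair. For this pair, $E^+\subseteq\Pi\setminus Z_m$.

\smallskip\noindent\textbf{Step 3: The ridge is not detected.} Let $D$ be the closure of $\Phi(\cH)+C$. It is a closed convex cone containing $C$. Every $\ell\in D^*$ belongs to $C^*$ and satisfies $\ell^\top\Phi\ge0$ on $\cH$. We claim that
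\begin{equation}\label{hidden}
\Pi\setminus Z_m\subseteq\inte\Phi^{-1}(D).
\end{equation}
Let $\theta\in\Pi$ be the limit of points $\theta^j$ with $\Phi(\theta^j)\notin D$. There are unit vectors $\ell^j\in D^*$ with $(\ell^j)^\top\Phi(\theta^j)<0$. Since the convex function $(\ell^j)^\top\Phi$ takes a negative value, $P_j\doteq P_{\ell^j}$ is the closure of the set where it is negative. That set misses $\cH$, so $m\in P_j^\circ$. Also $\theta^j\in P_j$.

Let $\theta^j+m=\vartheta^j+\nu^j$ be the Moreau decomposition for $P_j$, so that $(\vartheta^j,\nu^j)\in Z^0$. Then $\vartheta^j-\theta^j=m-\nu^j$, and
$$
\|\vartheta^j-\theta^j\|^2=(\vartheta^j-\theta^j)^\top(m-\nu^j)
=m^\top\vartheta^j+(\nu^j)^\top\theta^j-m^\top\theta^j\le-m^\top\theta^j.
$$
The right-hand side tends to $0$. Hence $(\vartheta^j,\nu^j)\to(\theta,m)$ and $\theta\in Z_m$, which proves \eqref{hidden}.

By \eqref{FPi} and \eqref{hidden}, Lemma \ref{ridge} applies with $V=(\inte\Phi^{-1}(D))\setminus F$. For the resulting instance, $\cH\subseteq\cR$ and $\Phi(\cR)\subseteq D$.

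\smallskip\noindent\textbf{Step 4: The set $\Omega$ is convex.} The set $\Phi(\cH)+\ri C$ is convex and has closure $D$. Therefore
$$
\ri D\subseteq\Phi(\cH)+\ri C\subseteq\Omega\subseteq D+\ri C.
$$
Suppose that $w\in D$, $c\in\ri C$ and $w+c\notin\ri D$. As $w+c\in D$, some $\ell\in D^*$ vanishes at $w+c$ without vanishing on all of $D$. Then $\ell^\top c=0$, so $\ell\in C^\perp$. The linear function $\ell^\top\Phi\in L$ is nonnegative on $\cH$, hence a multiple of $m$. By \eqref{generic} it is zero, so $\ell$ vanishes on $D$, a contradiction.

Thus $\Omega=\ri D$ is convex, although the optimal solution has no certificate. The test is not valid.
\end{proof}

The lower bounds just proved use only that $U\subseteq[-1,1]^d$ is compact and convex with nonempty interior. Taking a simplex, we see that for ordinary quadratic programs with $p\ge3$ inequality constraints, a valid semialgebraic test on the $p+1$ homogenized functions has dimension at least $p$.

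The next theorem needs no semialgebraic assumption.

\begin{theorem}\label{thgroups} $($The least number of groups$)$
If the group test associated with $U_1,\dots,U_M$ is valid, then the groups cover all the corners and $M\ge2^k$. A group test with $M=2^k$ is valid if, and only if, its groups are the $2^k$ edges of $U$ parallel to one coordinate axis.
\end{theorem}

\begin{proof}
Parallel edges give a valid test by Proposition \ref{valid}$(a)$. Conversely, assume that the test is valid, and fix $\kappa>d+3$. A point $\theta$ can be specified by the number $\theta_0$ and the affine function $u\mapsto\theta[u]$, both of which are arbitrary.

\smallskip\noindent\textbf{Step 1: Every corner is covered.} A corner lying in no group also lies outside the compact convex hull of the groups. We can then take $u^*\in\inte U$ outside this hull, and apply Lemma \ref{ridge} with $V=\R^{d+2}\setminus F$. Choose an affine function $\theta[\cdot]$ that is positive at $u^*$ and negative on the groups, and choose $\theta_0<0$ so close to $0$ that $\theta\in\cH$. All coordinates of $\Phi(\theta)$ are negative. By homogeneity,
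$$
\Omega=\Phi(\cH)+\inte\R^{M+1}_+=\R^{M+1},
$$
which contradicts validity.

\smallskip\noindent\textbf{Step 2: No hyperplane through a corner cuts all its groups.} Let $v$ be a corner and $\|\zeta\|=1$. We say that $U_j$ \emph{holds} $v$ if $v\in U_j$ and $v$ maximizes or minimizes $\zeta^\top u$ over $U_j$. We claim that some group holds $v$.

Otherwise, $\zeta^\top(u-v)$ takes both signs on $U_j$ for every $j$ in the nonempty set $J\doteq\{j:v\in U_j\}$. Put $u^*\doteq v$ and $r\doteq-\frac1k(v_1,\dots,v_k,0)$. The function $r^\top(u-v)$ is nonnegative on $U$. It vanishes only on the edge at $v$ parallel to the last axis, and on that edge $\zeta^\top(u-v)$ does not take both signs. So each $U_j$, $j\in J$, has a point with $r^\top(u-v)>0$. Take two points of $U_j$ where $\zeta^\top(u-v)$ has opposite signs, and move them slightly towards that point. They then satisfy \eqref{split}.

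Corollary \ref{cut} provides an instance with
$$
\Omega\subseteq\Omega'\doteq\{w:~\kappa w_0+w_j>0~\forall~j\in J\}.
$$
Conversely, let $w\in\Omega'$. Choose $\theta_0<w_0$ and $c<\min_{j\in J}w_j$ with $\kappa\theta_0+c>0$, and set $\theta[u]\doteq c-\tau(d-v^\top u)$ with $\tau>0$. Then $\theta\in\cH$. The maximum of $\theta[\cdot]$ over $U_j$ equals $c$ if $j\in J$, and tends to $-\infty$ as $\tau\to\infty$ otherwise. Hence
$$
\Omega=\Phi(\cH)+\inte\R^{M+1}_+=\Omega'.
$$
This set is convex, which contradicts validity.

\smallskip\noindent\textbf{Step 3: Counting.} Let $\zeta^\top u$ take distinct values at the corners. Each group holds at most two corners, and each corner is held. Thus $2M\ge2^d$, that is, $M\ge2^k$.

From now on let $M=2^k$. For every such $\zeta$, each group holds exactly two corners and each corner is held exactly once. If $\zeta$ is close to $v/\|v\|$, then $v$ maximizes $\zeta^\top u$ over $U$ and is held by every group containing it. So $v$ lies in exactly one group $U_j$.

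The set $U_j-v$ cannot contain two linearly independent vectors. Otherwise some $\zeta$ would be positive on one and negative on the other, contrary to Step 2. Thus each group is a segment joining two corners, and these segments partition the corners into pairs.

\smallskip\noindent\textbf{Step 4: The segments are parallel.} Suppose that two adjacent corners $v,v'$ lie in groups $U_i=[v,v+p]$ and $U_j=[v',v'+p']$, with $p,p'$ linearly independent. Put
$$
u^*\doteq\tfrac12(v+v'),\qquad K\doteq\tfrac12(U_i+U_j).
$$
One of $p,p'$, say $p$, is not parallel to the last axis. Choose $r$ with $r_d=0$, $\|r\|_1\le1$ and $r^\top p>0$. For small $\varepsilon>0$, the vectors $p/2$ and $(p+\varepsilon p')/2$ lie in $K-u^*$, are linearly independent, and have positive inner product with $r$. Choose a unit vector $\zeta$ that is positive on the first and negative on the second. Corollary \ref{cut} provides an instance with
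$$
\Omega\subseteq\Omega''\doteq\{w:~\kappa w_0+\tfrac12(w_i+w_j)>0\}.
$$
Conversely, let $w\in\Omega''$. Choose $\theta_0<w_0$ and an affine function $h$ with $h(v)<w_i$, $h(v')<w_j$ and $\kappa\theta_0+h(u^*)>0$. Set $\theta[u]\doteq h(u)-\tau(d-1-(u^*)^\top u)$, so that $\theta\in\cH$. The values at $v$ and $v'$ do not depend on $\tau$, and those at all other corners tend to $-\infty$ as $\tau\to\infty$. Hence $w\in\Omega$. So $\Omega=\Omega''$ is convex, which again contradicts validity.

The graph of the cube is connected, so all the groups are parallel to one vector $p$. If $p$ had two nonzero coordinates $p_i,p_j$, take a corner $v$ with $v_ip_i>0>v_jp_j$. The line $v+\R p$ would meet $U$ only at $v$, which is impossible. Thus $p$ is parallel to a coordinate axis.
\end{proof}

We turn to \eqref{P2}. A certificate now consists of $\lambda_1,\lambda_2\ge0$ and $u,u'\in U$ such that
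\begin{equation}\label{cert2}
f(x)-f(\overline x)+\lambda_1(g(x,u)-\beta)+\lambda_2(\alpha-g(x,u'))\ge0\quad\forall~x\in\R^n.
\end{equation}
A \emph{two-sided group test} has upper groups $U_1,\dots,U_M$ and lower groups $U'_1,\dots,U'_{M'}$. Its set is the sum of $\inte\R_+^{1+M+M'}$ and the image of
$$
y\mapsto\Big(Q_0(y),~\Big(\max_{u\in U_j}Q(y)[u]\Big)_{j},~\Big(\max_{u\in U'_l}\big(-Q(y)[u]-(\beta-\alpha)t^2\big)\Big)_{l}\Big).
$$
Validity is defined as before. For $k=1$, the set $\Omega_W$ of \cite{FGP} is of this form with $M=M'=2$.

\begin{theorem}\label{thtwo} $($The two-sided constraint$)$
Every valid two-sided group test has $M\ge2^k$ and $M'\ge2^k$. The edges of $U$ parallel to the first axis, used on both sides, give a valid test with $M=M'=2^k$.
\end{theorem}

\begin{proof}
Let $M<2^k$. By the count in Step 3 of the previous proof, the upper groups violate the conclusion of Step 1 or of Step 2. In either case, that step produces an instance from Lemma \ref{ridge} whose one-sided set $\Omega$ is convex and equals $\Phi(\cH)+\inte\R^{M+1}_+$.

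By strict convexity and the compactness of $U$, the function $g$ is bounded below on $\R^n\times U$. Choose $\alpha<\inf g$. The feasible set is unchanged and the Slater condition still holds. Evaluating \eqref{cert2} at $\overline x$ would give $\lambda_2=0$, so there is still no certificate.

By Lemma \ref{ridge}$(b)$, each $\theta\in\cH$ is attained with $t$ arbitrarily large, hence with all lower coordinates arbitrarily negative. The two-sided set is therefore $\Omega\times\R^{M'}$, which is convex. So the test is not valid. Replacing $(g,\alpha,\beta)$ by $(-g,-\beta,-\alpha)$ gives the bound on $M'$.

For the last assertion, we separate as in Proposition \ref{valid}. We obtain $(\lambda_0,\lambda_1,\lambda_2)\in\R^3_+\setminus\{0\}$ and $c,c'\in U$ with $c_1=c_1'=0$ such that
$$
\lambda_0Q_0+\lambda_1Q[c]-\lambda_2\big(Q[c']+(\beta-\alpha)t^2\big)+(\lambda_1+\lambda_2)|Q_1|\ge0.
$$
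The Slater condition gives $\lambda_0>0$. By Yuan's lemma, $|Q_1|$ can be replaced by $\sigma Q_1$ for some $\sigma\in[-1,1]$. Dividing by $\lambda_0$ gives \eqref{cert2} with $u=c+\sigma e_1$ and $u'=c'-\sigma e_1$.
\end{proof}

Our last theorem shows that, for almost all data of \eqref{P1}, no assumption of any kind can certify more solutions than a valid group test does. Let $\overline x$ be feasible for \eqref{P1}, and put $I\doteq\{1\le i\le d:Q_i(\overline x,1)=0\}$. We call $\overline x$ \emph{nondegenerate} if, for every corner $v$ with $g(\overline x,v)=\beta$, the vectors
$$
\nabla_xg(\overline x,v),\qquad\nabla_xQ_i(\overline x,1)\quad(i\in I)
$$
are linearly independent.

\begin{theorem}\label{thnec} $($Necessity of the convexity assumption$)$
If a nondegenerate feasible point of \eqref{P1} has a certificate, then the set $\Omega$ of every group test is convex. Moreover, for almost all constraint data $(B_0,\dots,B_k,b_0,b_1,\beta)$, every feasible point is nondegenerate.
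\end{theorem}

\begin{proof}
Let $(\lambda,u^*)$ be a certificate for $\overline x$, and put $S\doteq\{\theta:\theta_0+\lambda\theta[u^*]>0\}$. We claim that for each $\theta\in S$ there is $y$ with
\begin{equation}\label{below}
Q_0(y)<\theta_0,\qquad Q(y)[u]<\theta[u]\quad\forall~u\in U.
\end{equation}
If no scenario is active at $\overline x$, then $\lambda=0$ and $\theta_0>0$, and a large multiple of $(\overline x,1)$ works.

Otherwise, let $v$ be an active corner. The active scenarios form the face $U^a\doteq\{u\in U:u_i=v_i~\forall~i\notin I\}$. Choose $\varepsilon>0$ with $\lambda\varepsilon<\theta_0+\lambda\theta[u^*]$. By nondegeneracy, there is $h\in\R^n$ with
$$
\nabla_xg(\overline x,v)^\top h=\theta[v]-\varepsilon,\qquad\nabla_xQ_i(\overline x,1)^\top h=\theta_i\quad(i\in I).
$$
Then $\nabla_xg(\overline x,u)^\top h=\theta[u]-\varepsilon$ for all $u\in U^a$. Since $\lambda=0$ or $u^*\in U^a$, \eqref{kkt} gives $\nabla f(\overline x)^\top h=-\lambda(\theta[u^*]-\varepsilon)<\theta_0$. For $y=(\tau\overline x+h/\tau,\tau)$ and $\tau\to\infty$,
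\begin{align*}
Q_0(y)&=\nabla f(\overline x)^\top h+O(\tau^{-2}),\\
Q(y)[u]&=\tau^2(g(\overline x,u)-\beta)+\nabla_xg(\overline x,u)^\top h+O(\tau^{-2}).
\end{align*}
So, for large $\tau$, \eqref{below} holds at every corner, active or not, and hence on $U$.

The claim gives $\Phi(S)+\inte\R^{M+1}_+\subseteq\Omega$. The reverse inclusion holds because $\Phi$ is continuous and, by \eqref{cert}, $\cR$ lies in the closure of $S$. As $S$ is convex, so is $\Omega$.

For the second assertion, fix a corner $v$ and a set $I\subseteq\{1,\dots,d\}$. On $\{x\ne0\}$, the map that sends $x$ and the data to $(g(x,v)-\beta,(Q_i(x,1))_{i\in I})$ is a submersion, as one sees by varying $\beta$, the $B_i$ and $b_1$. By the transversality theorem \cite[Chapter 2, \S3]{GP}, for almost all data $0$ is a regular value of this map as a function of $x\ne0$. There are finitely many pairs $(v,I)$, and no scenario is active at $x=0$ when $\beta\ne0$.
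\end{proof}

\section{Revisiting the case $k=1$}\label{sec4}

For $k=1$, problems \eqref{P1} and \eqref{P2} are those of \cite{FGP}, and the preceding results read as follows.

\begin{corollary}\label{k1}
Let $k=1$.
\begin{itemize}
\item[$(a)$] No semialgebraic test of dimension two or less is valid, so $\Omega_W^\beta$ has the least possible dimension among such tests.
\item[$(b)$] The only valid tests with two groups are the one defining $\Omega_W^\beta$ and the one obtained from it by exchanging the two parameters.
\item[$(c)$] No valid two-sided group test has fewer coordinates than $\Omega_W$.
\item[$(d)$] Under the Slater condition, a nondegenerate optimal solution of \eqref{P1} has a certificate if, and only if, $\Omega_W^\beta$ is convex, and if, and only if, $\Omega_\mu^\beta$ is convex.
\end{itemize}
\end{corollary}

Theorem \ref{thdim}$(b)$ shows that Theorem 5.1 of \cite{JL} is false, and that it cannot be repaired by choosing three other fixed linear combinations of the forms or by adding another cone. An explicit counterexample needs only two variables. It keeps the constraint and the solution of \cite[Example 7]{FGP} and changes the objective.

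\begin{example}\label{exJL}
Let $n\ge2$, $e\doteq(1,\dots,1)\in\R^n$ and $\rho\doteq\sqrt{n/2}\ge1$. Consider
\begin{equation*}
\begin{split}
\min&~-(e^\top x)^2-\tfrac12e^\top x\\
\text{s.t.}&~(1+\mu)\|x\|^2+(1+\delta)e^\top x\le1,~\forall~\mu,\delta\in[-1,1].
\end{split}
\end{equation*}
The Slater condition holds at $x=0$. The form
$$
Q(y)[(1,1)]-(n+1)Q(y)[(-1,-1)]=\|x\|^2+\|x+te\|^2
$$
is positive definite. By \cite[Theorem 2.1]{Polyak}, three quadratic forms in at least three variables have a convex joint image if some linear combination of them is positive definite. Hence the set \eqref{JLset} is convex, and so is its sum with $\inte\R^3_+$.

The scenarios $(1,-1)$ and $(1,1)$ show that every feasible point satisfies $\|x\|^2\le\frac12$ and $-\rho\le e^\top x<\frac12$. The point $\overline x\doteq-e/(2\rho)$ is feasible, and it is the only feasible point with $e^\top x=-\rho$. The function $\varphi(\sigma)\doteq-\sigma^2-\sigma/2$ is strictly concave, and $\varphi(-\rho)\le-\frac12=\varphi(\frac12)$. Thus $\overline x$ is the unique optimal solution.

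Suppose that \eqref{kkt} holds. Since $\nabla f(\overline x)=(2\rho-\frac12)e\ne0$, we have $\lambda>0$. Complementarity gives $\frac12(1+\mu)-(1+\delta)\rho=1$, that is, $(\mu,\delta)=(1,-1)$. Stationarity then gives $\lambda=\rho^2-\rho/4$. But
$$
(-2ee^\top+4\lambda I_n)\,e=(-2n+4\rho^2-\rho)\,e=-\rho\,e,
$$
so the matrix in \eqref{kkt} is not positive semidefinite. Hence $\overline x$ has no certificate, although both versions of the assumption of \cite{JL} are satisfied.
\end{example}

We do not know whether Theorem \ref{thdim}$(a)$ holds without the semialgebraic assumption. For problem \eqref{P2}, we have determined the least number of groups, but not the least dimension of tests built with other cones.

\end{document}
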